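# Limits of Small-Summary Bound Functions for Gaussian Kernel Aggregation Queries in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—KARL answers a kernel aggregation query by adding up lower and upper bounds, each computed in $O(d)$ time from a summary stored in an index node. We ask how much any other bound function or index could gain in this framework. We consider the Gaussian kernel with parameter $\gamma\ge 1/4$, positive weights, data and queries in the unit ball, and tolerance $\epsilon\le1$. Suppose that $\gamma^2/\epsilon$ is large and that $d$ is at least a large multiple of it. For any bound functions that use at most a small multiple of $d\gamma^2/\epsilon$ bits per node, we give a dataset of $n=\exp(\Theta(\gamma^2/\epsilon))$ points on which almost every unit query needs $\Omega(n/\log^3n)$ terms. This holds for every index with at most $e^{cd}$ nodes, where $c>0$ is a constant. For fixed $\gamma$ and $\eta>0$ and small $\epsilon$, the lower bound is $\exp((1-\eta)\gamma^2/(e\epsilon))$. We also give $O(d)$-time bound functions for which $\exp((1+\eta)\gamma^2/(e\epsilon))$ terms always suffice, given unrestricted preprocessing, so the constant $1/e$ is optimal. At the same accuracy, the linear bounds of KARL can need exponentially many terms in $d$.

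**Index Terms**—KARL, kernel aggregation, bound functions, lower bounds

## 1 Introduction

Kernel density estimation and one-class support vector machines both make predictions by evaluating

$$\mathcal F_P(q)=\sum_{p_i\in P}w_i\exp(-\gamma\|q-p_i\|^2),\tag{1}$$

where $P\subset\mathbb R^d$ is a set of $n$ points, $q$ is a query point and the weights $w_i$ are positive. Chan et al. [5], [6] study two forms of this task.

***Approximate query ($\epsilon$KAQ):*** estimate $\mathcal F_P(q)$ with relative error $\epsilon$.

***Thresholded query ($\tau$KAQ):*** decide whether $\mathcal F_P(q)\ge\tau$.

Their method, KARL, splits $P$ into index nodes, bounds the contribution of each node, and refines the split until the sums of the bounds settle the query. It improves on earlier methods [12], [14] through tighter bounds that still take $O(d)$ time. This raises the question of how far the design of such bounds can go.

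We answer this question for high-dimensional data in the unit ball. The cost of a query is the number of nodes and single points whose bounds are added. Table 1 lists our results.

TABLE 1: Worst-case cost for fixed $\gamma\ge1/4$ and $\eta>0$, small $\epsilon$, $d\ge C/\epsilon$, and indexes with at most $e^{cd}$ nodes. Constants depend on $\gamma$ and $\eta$.

| Bound functions | Summary per node | Cost | Result |
|---|---|---|---|
| KARL [5] | rectangle and moments | $\ge\exp(\Omega(d))$ | Theorem 1 |
| Arbitrary | $\le d/(C\epsilon)$ bits | $\ge\exp\big((1-\eta)\frac{\gamma^2}{e\epsilon}\big)$ | Theorem 2 |
| Section 5 | $O(d\log\frac1\epsilon)$ bits | $\le\exp\big((1+\eta)\frac{\gamma^2}{e\epsilon}\big)$ | Theorem 3 |

Our main contribution is the lower bound in the second row. It makes no assumption on the form of the bound functions, on the time spent evaluating them, or on the shapes of the nodes. Nodes may overlap and may be selected optimally for each query. On the hard dataset, the cost is within a polylogarithmic factor of a sequential scan for almost every unit query. The same is true for $\tau$KAQ, even though the value is a factor $1+\epsilon$ away from the threshold.

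Our second contribution is a construction with the same exponent. Its cost depends on neither $n$ nor $d$. The last two rows together show that enlarging the summaries from order $d\log(1/\epsilon)$ bits to $d/(C\epsilon)$ bits leaves the leading term of the exponent unchanged.

Section 2 reviews earlier work. Section 3 defines the framework and analyzes KARL. Sections 4 and 5 prove the lower bound and the matching upper bound. Section 6 examines the assumptions, and Section 7 concludes.

## 2 Related Work

Gray and Moore [14] and Gan and Bailis [12] bound the contribution of a node through its bounding rectangle. KARL [5], [6] uses linear bounds on the exponential function. QUAD [4] uses quadratic bounds, which take $O(d^2)$ time for the Gaussian kernel. Curtin et al. [9] give upper bounds on the cost of tree-based evaluation in terms of the expansion constant of the data. We know of no earlier lower bound that covers arbitrary bound functions in this framework.

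Known lower bounds for kernel sums concern other models. Charikar and Siminelakis [7] treat data structures that make a single probe. Aggarwal and Alman [1] give hardness for batches of queries under the strong exponential time hypothesis. Phillips and Tai [18] bound the size of coresets. Chen et al. [8] give nearly tight space bounds for the softmax kernel, which is proportional to the Gaussian kernel on the sphere. For fixed $\gamma$, these size bounds are polynomial in $1/\epsilon$, as they must be, since a sample of $O(1/\epsilon^2)$ points approximates (1) on the unit ball [15]. Our bound is exponential in $1/\epsilon$, and it counts the nodes used by one query even when the index is much larger.

The closest precedents come from similarity search. Pestov [17] uses concentration of measure to prove lower bounds for metric trees. Goswami et al. [13] use isoperimetry to show that proximity filters without false negatives need many bits. Lemma 4 rests on the same principle: a short summary that is never wrong must allow for data close to the query.

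Our construction is related to the decompositions of measures by Eldan [11] and Austin [2]. Eldan uses exponential tilts to obtain components of small average covariance at a small cost in entropy. We need finitely many subsets, a guarantee for each subset, and the sharp constant. For this we combine tilts with an ellipsoid covering estimate of the kind proved by Dumer, Pinsker and Prelov [10], and with Blackwell's approachability argument [3]. In both of our bounds, the constant $1/e$ comes from maximizing the Gaussian rate-distortion function $\frac m2\ln\frac1{mD}$ over the dimension $m$.

## 3 State-of-the-Art (KARL) and Its Framework

Let $\mathbb B^d$ and $\mathbb S^{d-1}$ be the unit ball and the unit sphere. The sphere carries its uniform probability measure. Data and queries lie in $\mathbb B^d$, and the weights sum to one. As in [5], equal weights are called type I and general positive weights type II.

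We assume $\gamma\ge1/4$ and $0<\epsilon\le1$. For example, the cube $[0,1]^d$ with the default parameter $1/d$ used in [5] becomes $\gamma=1/4$ after rescaling into the unit ball. We write

$$\lambda=2\gamma,\qquad T=\gamma^2/\epsilon,\qquad\text{so that}\quad\lambda\le2\sqrt T,\quad1/\epsilon\le16T.\tag{2}$$

### 3.1 Bounding Framework

**Definition 1.** *An $s$-bit scheme is a family of functions $LB_\sigma,UB_\sigma:\mathbb B^d\to\mathbb R$, indexed by $\sigma\in\{0,1\}^s$. A node is a nonempty set $R\subseteq P$ together with a summary $\sigma$ such that*

$$LB_\sigma(q)\le\mathcal F_R(q)\le UB_\sigma(q)\quad\text{for all }q\in\mathbb B^d.$$

*An index is any collection of nodes.*

The scheme may depend on $n,d,\gamma,\epsilon$, but it is fixed before the dataset. A summary may depend on all of $P$.

**Definition 2.** *A cover is a partition of $P$ into nodes of the index and single points. Its size is the number of parts. For a query $q$, we denote the sums of the lower and upper bounds of the parts by $\widehat{lb}$ and $\widehat{ub}$, where single points are evaluated exactly. The cover certifies $q$ if $\widehat{ub}\le(1+\epsilon)\widehat{lb}$.*

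In KARL, the priority queue and the points already scanned form a cover at every step. An $\epsilon$KAQ stops only when this cover certifies $q$. A $\tau$KAQ returns a negative answer only when $\widehat{ub}\le\tau$. Each part of the final cover has required a bound or kernel evaluation.

### 3.2 A Hard Dataset for Linear Bounds

Let $[x_{min},x_{max}]$ be the range of $\gamma\|q-z\|^2$ as $z$ varies over the bounding rectangle of $R$. The upper bound of KARL replaces $e^{-x}$ in every term of $\mathcal F_R(q)$ by its chord over this interval.

**Theorem 1.** *Let $\epsilon\le\gamma^2/64$ and $n\le e^{d/256}$. There is a type I dataset of $n$ points in $\{\pm1/\sqrt d\}^d$ with the following property. For all but a $2e^{-d/256}$ fraction of $q\in\{\pm1/\sqrt d\}^d$, every partition that certifies $q$ with the bounds of KARL has at least $e^{-\gamma/2}n/2$ parts.*

*Proof.* A Hamming ball of radius $d/4$ contains at most an $e^{-d/8}$ fraction of the cube. We can therefore greedily choose $n$ points with pairwise Hamming distances at least $d/4$. By Hoeffding's inequality, all but a $2ne^{-d/128}$ fraction of queries satisfy $|q\cdot p|\le1/8$ for every $p\in P$. Fix such a query.

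Suppose that $p$ shares its part with another point $p'$, at Hamming distance $\Delta$. Let $z^\pm$ agree with $p$ in the coordinates where $p$ and $p'$ agree, and with $\pm q$ elsewhere. These unit vectors lie in the bounding rectangle, and

$$q\cdot z^\pm=q\cdot(p+p')/2\pm\Delta/d.$$

Hence $\pm(q\cdot z^\pm-q\cdot p)\ge1/8$. With $x=\gamma\|q-p\|^2$, it follows that $[x_{min},x_{max}]$ contains $x\pm\gamma/4$. The value of the chord at $x$ is then at least $e^{-x}\cosh(\gamma/4)\ge(1+2\epsilon)e^{-x}$.

Thus the singleton parts must carry at least half of $\mathcal F_P(q)$. The contributions of any two points differ by a factor of at most $e^{\gamma/2}$, which gives the claim. □

### 3.3 Standard Tools

***Nets.*** Every subset of a ball of radius $r$ in a $j$-dimensional normed space contains a $\rho$-net of itself with at most $(1+2r/\rho)^j$ points.

***Concentration*** (see [16, Ch. 5]). Let $V$ be a uniformly random $d\times m$ matrix with orthonormal columns, where $m<d$ and $d\ge3$. If $f$ is 1-Lipschitz in the Frobenius norm $\|\cdot\|_F$, then

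$$\Pr[f(V)\ge\mathbb Ef+t]\le\exp(-c_0dt^2)\qquad(t>0)\tag{3}$$

for an absolute constant $c_0>0$. The case $m=1$ is the sphere.

***Feature map.*** On the unit ball, the map $\Phi(p)=\bigoplus_{j\ge0}\sqrt{\lambda^j/j!}\,p^{\otimes j}$ satisfies

$$\langle\Phi(q),\Phi(p)\rangle=e^{\lambda q\cdot p},\qquad\|\Phi(p)\|^2\le e^\lambda.\tag{4}$$

## 4 Lower Bound for Arbitrary Bound Functions

We place the data in a random subspace of dimension $m=\Theta(T)$. Section 4.1 shows that every subset with more than polynomially many points in $T$ is spread out in $\Omega(m)$ directions. Section 4.2 shows that a short summary cannot rule out that a typical query is close to one of these directions. Section 4.3 adds up the resulting losses.

Fix $\delta\in(0,1/100]$ and let $C$ be sufficiently large in terms of $\delta$. Throughout this section,

$$T\ge C,\qquad d\ge CT,\qquad s\le dT/C.\tag{5}$$

Set $g_0=(1+6\delta)\epsilon$, $g_1=(1+8\delta)\epsilon$, $g_2=(1+2\delta)g_1$, and

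$$m=\left\lfloor\frac{\lambda^2(1-\delta)^2}{2g_2\,e^{1+g_2/3}}\right\rfloor,\qquad k=\lceil\delta m\rceil,\qquad\ell=m-k.$$

Let $n$ be the largest even integer that is at most $e^{\ell/2}(k/m)^{k/2}$. Then $k\ge2$, $0.4T\le m\le T$, $T/6\le\ln n\le T$, and

$$\ln n\ge\big(1-O(\delta\ln(1/\delta))\big)\,e^{-1-\epsilon/3}\,T.\tag{6}$$

### 4.1 A Point Set Whose Large Subsets Are Spread Out

Let $\varphi(y)=e^y-1-y\ge0$. A tuple $(x_1,\dots,x_\ell,z)$ of points of $\mathbb B^m$ is *admissible* if all eigenvalues of the Gram matrix of $x_1,\dots,x_\ell$ are at least $(1-\delta)^2$. For such a tuple, define

$$\Psi(p)=\frac1\ell\sum_{i=1}^\ell\varphi\big(\lambda x_i\cdot(p-z)\big).$$

**Lemma 1.** *For every admissible tuple, the set $\{p\in\mathbb S^{m-1}:\Psi(p)\le g_2\}$ has measure at most $1/n$.*

*Proof.* For $\beta>0$, the substitution $v=e^y$ and Stirling's inequality give

$$\int_{\mathbb R}e^{-\beta\varphi(y)}dy=e^\beta\beta^{-\beta}\Gamma(\beta)\le\sqrt{2\pi/\beta}\;e^{1/(12\beta)}.$$

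The indicator of the set $\{y\in\mathbb R^\ell:\sum_i\varphi(y_i)\le g_2\ell\}$ is at most $\exp(\beta g_2\ell-\beta\sum_i\varphi(y_i))$. Taking $\beta=1/(2g_2)$ bounds the volume of this set by $(4\pi e\,g_2e^{g_2/3})^{\ell/2}$.

The projection of a uniform $p\in\mathbb S^{m-1}$ onto the span of the $x_i$ has, at a point $v$ of the unit ball, the density

$$\frac{\Gamma(m/2)}{\pi^{\ell/2}\Gamma(k/2)}(1-\|v\|^2)^{k/2-1}\le\Big(\frac m{2\pi e}\Big)^{\ell/2}\Big(\frac mk\Big)^{k/2}.$$

Here we used $k\ge2$ and the fact that $\Gamma(x)(e/x)^x$ is decreasing. The map $v\mapsto(\lambda x_i\cdot(v-z))_{i\le\ell}$ multiplies volumes by at least $(\lambda(1-\delta))^\ell$. The required measure is therefore at most

$$\Big(\frac mk\Big)^{k/2}\left(\frac{2mg_2e^{g_2/3}}{\lambda^2(1-\delta)^2}\right)^{\ell/2}\le\Big(\frac mk\Big)^{k/2}e^{-\ell/2}\le\frac1n.\qquad\square$$

**Lemma 2.** *There is a set $P_0=-P_0$ of $n$ points in $\mathbb S^{m-1}$ such that:*

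1. *for every admissible tuple, fewer than $2T^3$ points of $P_0$ satisfy $\Psi(p)\le(1+\delta)g_1$;*
2. *$\frac1n\sum_{p\in P_0}e^{\lambda x\cdot p}\le1+2\delta\epsilon$ whenever $\|x\|^2\le\delta/10$.*

*Proof.* Take $n/2$ independent uniform points together with their negatives.

For the first property, let $\rho=\delta g_1e^{-2\lambda}/(3\lambda)$. Moving every entry of a tuple by at most $\rho$ changes each argument of $\varphi$ by at most $3\lambda\rho$. Since $|\varphi'|\le e^{2\lambda}$ on $[-2\lambda,2\lambda]$, it changes $\Psi$ by at most $\delta g_1$. It thus suffices to count the points with $\Psi\le g_2$ for the tuples in a $\rho$-net of the admissible tuples. By (2), there is such a net of size at most $(3/\rho)^{m^2}\le e^{T^3}$.

Let $j=\lceil T^3\rceil$. By Lemma 1, the probability that at least $j$ antipodal pairs meet one fixed set $\{\Psi\le g_2\}$ is at most $\binom{n/2}{j}(2/n)^j\le1/j!$. Since $e^{T^3}/j!\le1/4$, the first property holds with probability at least $3/4$.

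For the second property, the even moments of a coordinate of a uniform point are at most those of a centered Gaussian of variance $1/m$. Hence

$$\mathbb Ee^{\lambda x\cdot p}\le e^{\lambda^2\|x\|^2/(2m)}\le e^{\delta\epsilon/2}\le1+\delta\epsilon.$$

The average of $\Phi$ over $P_0$ has expected squared distance at most $2e^\lambda/n$ from its mean. By Markov's inequality and (4), with probability at least $3/4$ the empirical average of $e^{\lambda x\cdot p}$ is within $3e^\lambda/\sqrt n$ of its expectation for all $x\in\mathbb B^m$. This error is at most $\delta\epsilon$, by (2) and $\ln n\ge T/6$. □

We call a set *heavy* if it has at least $4T^3/\delta$ points. For $R\subseteq P_0$ with centroid $\bar p_R$, define the compact convex set

$$K_R=\Big\{x\in\mathbb B^m:\frac1{|R|}\sum_{p\in R}e^{\lambda x\cdot(p-\bar p_R)}\le1+g_1\Big\}.$$

**Lemma 3.** *If $R\subseteq P_0$ is heavy, then there are $k$ orthonormal vectors in $\mathbb R^m$, each at distance more than $\delta$ from $K_R$.*

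*Proof.* Suppose not, and take a maximal orthonormal family of such vectors. Its orthogonal complement contains a subspace $H$ of dimension $\ell$. By maximality, every unit vector of $H$ is within distance $\delta$ of $K_R$. The projection of $K_R$ onto $H$ therefore has support function at least $1-\delta$ in every unit direction. By convexity, it contains the ball of radius $1-\delta$ in $H$.

Choose $x_1,\dots,x_\ell\in K_R$ whose projections are $1-\delta$ times an orthonormal basis of $H$. The Gram matrix of the $x_i$ dominates that of their projections, so $(x_1,\dots,x_\ell,\bar p_R)$ is admissible.

The linear term of $\varphi$ averages to zero over $R$, so the average of $\Psi$ over $R$ is at most $g_1$. By Markov's inequality, at least $\delta|R|/(1+\delta)\ge2T^3$ points satisfy $\Psi\le(1+\delta)g_1$. This contradicts Lemma 2. □

### 4.2 Hiding the Subspace

Let $c_1=c_0\delta^2/64$. The next lemma turns $k$ directions into a requirement of order $dk$ bits.

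**Lemma 4.** *Let $\mathcal Q$ be a family of at most $\exp(c_1dk)$ subsets of $\mathbb S^{d-1}$. There is a $d\times m$ matrix $V$ with orthonormal columns that has the following property. If $Q\in\mathcal Q$ and some orthonormal $u_1,\dots,u_k\in\mathbb R^m$ satisfy $dist(Vu_i,Q)\ge\delta$ for all $i$, then the closure of $Q$ has measure at most $\exp(-4c_1d)$.*

*Proof.* Call a nonempty set $Q$ *large* if a uniform unit vector has expected distance at most $\delta/4$ from it. If $Q$ is nonempty and not large, then (3), applied to $-dist(\cdot,Q)$, bounds the measure of its closure by $\exp(-4c_1d)$. It remains to choose $V$ so that no large set satisfies the hypothesis.

For a large set $Q$ and an orthonormal frame $U=(u_1,\dots,u_k)$, put

$$f(V,U)=\frac1{\sqrt k}\sum_{i=1}^kdist(Vu_i,Q).$$

By the Cauchy–Schwarz inequality, $f$ is 1-Lipschitz in each argument. For a random $V$, its expectation is at most $\delta\sqrt k/4$. Hence $f\ge\delta\sqrt k/2$ has probability at most $\exp(-4c_1dk)$.

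The frames have a $(\delta\sqrt k/2)$-net of size at most $(1+4/\delta)^{mk}$, which is at most $\exp(c_1dk)$ by (5). A union bound gives a matrix $V$ with $f<\delta\sqrt k/2$ for all large $Q\in\mathcal Q$ and all frames in the net. For this $V$, every frame has $f<\delta\sqrt k$, so one of its $k$ distances is less than $\delta$. □

### 4.3 Integration for $\epsilon$KAQ and $\tau$KAQ

**Theorem 2.** *For every $\eta\in(0,1)$ there are $c,C>0$ such that the following holds. Let $\gamma\ge1/4$ and $0<\epsilon\le1$, and assume (5). For every $s$-bit scheme there are a threshold $\tau$ and a type I dataset $P\subset\mathbb S^{d-1}$ of size $n$, where*

$$(1-\eta)\,e^{-1-\epsilon/3}\,\gamma^2/\epsilon\le\ln n\le\gamma^2/\epsilon,$$

*with the following property. For every index with at most $e^{cd}$ nodes, and every $q\in\mathbb S^{d-1}$ outside a set of measure at most $e^{-cd}$:*

1. *$\mathcal F_P(q)\le\tau/(1+\epsilon)$;*
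2. *every cover with $\widehat{ub}\le\tau$ has size at least $cn/\ln^3n$.*

*In particular, every cover that certifies such a query has size at least $cn/\ln^3n$.*

*Proof.* Choose $\delta$ so that (6) gives the stated bound on $n$.

***The dataset.*** Consider the affine functions $a(q)=a_0+\lambda q\cdot z$, where $a_0$ ranges over a $(\delta\epsilon/10)$-net of $[-\ln n,0]$ and $z$ over a $(\delta\epsilon/(10\lambda))$-net of $\mathbb B^d$. For each summary $\sigma$ and each such function, define

$$Q(\sigma,a)=\big\{q\in\mathbb S^{d-1}:e^{2\gamma}UB_\sigma(q)<(1+g_0)e^{a(q)+\delta\epsilon/5}\big\}.$$

By (2), there are at most $\exp(s+O(d\ln(T/\delta)))$ of these sets. This is at most $\exp(c_1dk)$, by (5) and $k\ge0.4\delta T$. Take $V$ from Lemma 4, and set

$$P=VP_0,\qquad\tau=(1+(1+4\delta)\epsilon)\,e^{-2\gamma}.$$

***One node.*** For $R\subseteq P_0$, let $J_R(q)=\frac{|R|}n\exp(\lambda q\cdot V\bar p_R)$. For a unit query, Jensen's inequality gives

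$$e^{2\gamma}\mathcal F_{VR}(q)=J_R(q)\cdot\frac1{|R|}\sum_{p\in R}e^{\lambda(V^\top q)\cdot(p-\bar p_R)}\ge J_R(q).\tag{7}$$

Let $VR$ be a heavy node with summary $\sigma$. Choose $a$ with $|a-\ln J_R|\le\delta\epsilon/5$ on the sphere. For $q\in Q(\sigma,a)$, the validity of the upper bound implies that the average in (7) is at most $(1+g_0)e^{2\delta\epsilon/5}\le1+g_1$. Thus $V^\top q\in K_R$. The vectors $u_i$ of Lemma 3 therefore satisfy

$$\|Vu_i-q\|\ge\|u_i-V^\top q\|>\delta\quad\text{for all }q\in Q(\sigma,a).$$

By Lemma 4, $Q(\sigma,a)$ lies in a set of measure at most $e^{-4c_1d}$. For every unit query outside it,

$$e^{2\gamma}UB_\sigma(q)\ge(1+g_0)J_R(q).\tag{8}$$

***The queries.*** Let the index have at most $e^{c_1d}$ nodes. Discard the exceptional set of each heavy node, and also the queries with $\|V^\top q\|^2>\delta/10$. Since $\mathbb E\|V^\top q\|\le\sqrt{m/d}\le\sqrt{\delta/40}$, the latter set has measure at most $e^{-c_0\delta d/40}\le e^{-4c_1d}$ by (3). The total discarded measure is at most $e^{-c_1d}$.

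For every remaining query, Lemma 2 gives $e^{2\gamma}\mathcal F_P(q)\le1+2\delta\epsilon$. Since $(1+\epsilon)(1+2\delta\epsilon)\le1+(1+4\delta)\epsilon$, the first claim follows.

***The cover.*** Take a cover with $\widehat{ub}\le\tau$, and let $h$ be the fraction of points that lie in heavy parts. Apply (8) to the heavy parts and (7) to the others. Since $P$ has centroid zero, the inequality of arithmetic and geometric means with weights $|R|/n$ gives

$$1+(1+4\delta)\epsilon\ge e^{2\gamma}\widehat{ub}\ge(1+g_0)^h.$$

Consequently,

$$1+(1-h)g_0\ge(1+g_0)^{1-h}\ge\frac{1+(1+6\delta)\epsilon}{1+(1+4\delta)\epsilon}\ge1+0.98\,\delta\epsilon,$$

so $1-h\ge\delta/2$. At least $\delta n/2$ points thus lie in parts with fewer than $4T^3/\delta$ points. The cover has at least $\delta^2n/(8T^3)$ parts. As $T\le6\ln n$, we may take $c=\min(c_1,\delta^2/1728)$.

Finally, a certifying cover satisfies $\widehat{ub}\le(1+\epsilon)\mathcal F_P(q)\le\tau$. □

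On these queries, the tangent lower bound of KARL at the root equals $e^{-2\gamma}$, which is already within a factor $1+2\delta\epsilon$ of the answer. The whole cost comes from certifying the upper bound.

## 5 Bound Functions with the Optimal Exponent

We now fix $\gamma$ and treat type II weighting. Each node will store a constant number of centroids. Its lower and upper bounds will be two multiples of the same sum of Gaussians.

In this section, a *measure* is a finitely supported probability measure on $\mathbb B^d$. We write $\bar p_\nu$ and $\Sigma_\nu$ for the centroid and covariance of $\nu$, and $L_\nu(x)=\mathbb E_\nu e^{x\cdot p}$. Note that $\operatorname{tr}\Sigma_\nu\le1$. The inequality $\nu\le M\mu$ is meant pointwise, and $\Pi_E$ is the orthogonal projection onto $E$. Again $\delta\in(0,1/100]$.

### 5.1 Extracting One Component

**Lemma 5.** *Let $S$ be positive definite, and suppose that $(p-o)^\top S^{-1}(p-o)\le2b$ on the support of $\mu$, for some $o\in\mathbb R^d$. Then there is a measure $\nu\le e^b\mu$ with*

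$$L_\nu(x)\le\exp\big(x\cdot\bar p_\nu+x^\top Sx/2\big)\quad\text{for all }x\in\mathbb R^d.\tag{9}$$

*In particular, $\Sigma_\nu\preceq S$.*

*Proof.* Translate so that $o=0$, and let $\Lambda=\ln L_\mu$. Since $\Lambda$ grows at most linearly, $\Lambda(h)-h^\top Sh/2$ has a maximizer $h$. Define $\nu(p)=e^{h\cdot p-\Lambda(h)}\mu(p)$. Then $\bar p_\nu=\nabla\Lambda(h)=Sh$, and maximality gives

$$\ln L_\nu(x)=\Lambda(h+x)-\Lambda(h)\le x^\top Sh+x^\top Sx/2.$$

Comparison with the value at zero gives $\Lambda(h)\ge h^\top Sh/2$. Hence $h\cdot p-\Lambda(h)\le p^\top S^{-1}p/2\le b$. The covariance bound follows by expanding (9) at $x=0$. □

The next lemma controls just one weighted average of the variances, but it does so with the constant that we need. It is a form of the covering estimate for ellipsoids (cf. [10]). We prove it in the Appendix (Section 8).

**Lemma 6.** *Let $D>0$ be sufficiently small in terms of $\delta$, and let $A\succeq0$ have trace one. For every measure $\mu$ there is $z\in\mathbb R^d$ with*

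$$\mu\{p:(p-z)^\top A(p-z)\le D\}\ge\exp\Big(-\frac{1+3\delta}{2eD}\Big).$$

### 5.2 Balancing Several Components

We choose components one at a time. Each has small variance in the directions where the earlier ones have accumulated too much.

**Lemma 7.** *There is an integer $r=r(\gamma,\delta)$ such that the following holds for all $D>0$ that are sufficiently small in terms of $\gamma$ and $\delta$. For every measure $\mu$ there are a measure $\nu\le\exp\big((\frac1{2e}+4\delta)/D\big)\mu$ and points $z_1,\dots,z_r\in\mathbb B^d$ such that, for all $q\in\mathbb B^d$,*

$$G(q)\le L_\nu(\lambda q)\le\Big(1+(1+6\delta)\frac{\lambda^2D}2\Big)G(q),\qquad G(q)=\frac1r\sum_{j=1}^re^{\lambda q\cdot z_j}.$$

*Proof.* Choose $r\ge\delta^{-4}\max\{2\ln(3/\delta),\,5\lambda^2e^{4\lambda}\}$. Lemma 5 with $S=(D/\delta)I$ gives a measure $\mu'\le e^{\delta/(2D)}\mu$ with covariance at most $(D/\delta)I$. Let $z_0$ be its centroid.

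We construct measures $\nu_1,\dots,\nu_r$ with centroids $z_j$. Write

$$y_j=z_j-z_0,\qquad X_j=\Sigma_{\nu_j}/D,\qquad Y_t=\sum_{j\le t}X_j,\qquad H_t=(Y_t-tI)_+,$$

where $(\cdot)_+$ is the positive part of a symmetric matrix. We maintain the invariant

$$\|H_t\|_F^2\le2t/(\delta D).\tag{10}$$

***One round.*** Suppose that $t<r$ measures have been chosen. Let $E$ be the span of the eigenvectors of $Y_t$ with eigenvalue above $(1+\delta)r$. Each gives an eigenvalue of $H_t$ above $\delta r$, so (10) implies $\dim E\le2/(\delta^3rD)$. Starting from $\mu'$, we perform four steps.

1. Condition on $|(p-z_0)\cdot y_j|\le1/r$ for all $j\le t$. By Chebyshev's inequality, this removes mass at most $4r^3D/\delta\le1/2$.
2. If $H_t\ne0$, condition on the set given by Lemma 6 for $A=H_t/\operatorname{tr}H_t$.
3. Condition on $\|\Pi_Ep-o\|\le\delta$, where $o$ is the best point in a $\delta$-net of the unit ball of $E$. The retained mass is at least $(\delta/3)^{\dim E}\ge e^{-\delta/D}$.
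4. Apply Lemma 5 with this $o$, with $S=\delta D\,\Pi_E+(D/\delta)(I-\Pi_E)$, and with $b=\delta/D$.

Call the result $\nu_{t+1}$. Multiplying the losses shows that $\nu_{t+1}\le\exp\big((\frac1{2e}+4\delta)/D\big)\mu$ for small $D$. The support of $\nu_{t+1}$ satisfies all the conditions imposed above. Hence $|y_{t+1}\cdot y_j|\le1/r$ for $j\le t$, and $X=X_{t+1}$ satisfies

$$\operatorname{tr}(H_tX)\le\operatorname{tr}H_t,\qquad X\preceq\delta\,\Pi_E+\delta^{-1}(I-\Pi_E),\qquad\operatorname{tr}X\le1/D.\tag{11}$$

***The invariant.*** Let $\Pi$ project onto the range of $H_t$. Its rank is at most $1/D$, because $\operatorname{tr}Y_t\le t/D$. We have $Y_{t+1}-(t+1)I\preceq H_t+X-\Pi$. The monotonicity of eigenvalues and (11) give

$$\begin{aligned}\|H_{t+1}\|_F^2&\le\|H_t+X-\Pi\|_F^2\\&\le\|H_t\|_F^2+2\big(\operatorname{tr}(H_tX)-\operatorname{tr}H_t\big)+\|X\|_F^2+\|\Pi\|_F^2\\&\le\|H_t\|_F^2+\frac1{\delta D}+\frac1D.\end{aligned}$$

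This proves (10) for $t+1$.

The subspace $E$ is invariant under $Y_t$. The middle inequality of (11) therefore also gives, in the operator norm,

$$\|Y_{t+1}\|\le\max\{\|Y_t\|+\delta,\ (1+\delta)r+1/\delta\}.$$

Thus $\|Y_r\|\le(1+2\delta)r+1/\delta\le(1+3\delta)r$.

***The bounds.*** Let $\nu=\frac1r\sum_j\nu_j$. Jensen's inequality gives $G(q)\le L_\nu(\lambda q)$.

For the other direction, consider $W=\lambda q\cdot(p-z_j)$ under $\nu_j$. It has mean zero and $|W|\le2\lambda$. By (9), it is subgaussian with variance parameter $\lambda^2D/\delta$, so $\mathbb E|W|^3=O((\lambda^2D/\delta)^{3/2})$. For small $D$, Taylor's theorem yields

$$\mathbb Ee^W\le1+\frac{\mathbb EW^2}2+\frac{e^{2\lambda}}6\mathbb E|W|^3\le1+\frac{\lambda^2D}2\big(q^\top X_jq+\delta\big).\tag{12}$$

Put $b_j=e^{\lambda q\cdot y_j}$. The Gram matrix of the $y_j$ has diagonal entries at most 4 and other entries at most $1/r$ in absolute value. Its norm is at most 5, and hence

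$$\sum_j|b_j-1|\le\lambda e^{2\lambda}\sum_j|q\cdot y_j|\le\lambda e^{2\lambda}\sqrt{5r}\le\delta^2r.$$

Since $0\le q^\top X_jq\le1/\delta$, we obtain

$$\frac{\sum_jb_j\,q^\top X_jq}{\sum_jb_j}\le\frac{(1+3\delta)r+\delta r}{(1-\delta^2)r}\le1+5\delta.$$

The ratio $L_\nu(\lambda q)/G(q)$ is the average of the left sides of (12) with weights proportional to $b_j$. This proves the upper bound. □

### 5.3 From Measures to Index Nodes

Let $v_i=w_ie^{-\gamma\|p_i\|^2}$ and $Z_R(q)=\sum_{p_i\in R}v_ie^{\lambda q\cdot p_i}$, so that $\mathcal F_R(q)=e^{-\gamma\|q\|^2}Z_R(q)$. Put $U=Z_P(0)\in[e^{-\gamma},1]$.

**Lemma 8.** *Let $\mathcal N$ be a class of measures that contains all point masses. Suppose that every measure $\mu$ admits some $\nu\in\mathcal N$ with $\nu\le M\mu$. For $0<\theta\le1/2$, the set $P$ can be partitioned into $R_0,R_1,\dots,R_N$, with $R_0$ possibly empty, such that:*

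1. *$N\le Me^{6\lambda}\theta^{-3}$ and $Z_{R_0}(0)\le\theta e^{-2\lambda}U$;*
2. *for each $j\ge1$ there are $\nu_j\in\mathcal N$ and $A_j\in[\theta^3e^{-6\lambda}U/M,\,U]$ such that, for all $q\in\mathbb B^d$,*

$$(1-\theta)A_jL_{\nu_j}(\lambda q)\le Z_{R_j}(q)\le(1+\theta)A_jL_{\nu_j}(\lambda q).$$

*Proof.* Let $\alpha=\theta^2e^{-4\lambda}$. We remove parts while the sum $U'$ of the remaining $v_i$ exceeds $\theta e^{-2\lambda}U$. Let $\mu_i=v_i/U'$ on the remaining points. If some $\mu_i\ge\alpha/M$, we remove that point as a part, with $A_j=v_i$.

Otherwise, take $\nu\in\mathcal N$ with $\nu\le M\mu$. Put each remaining point into $R$ independently with probability $\nu(p_i)/(M\mu_i)$. By (4),

$$\mathbb E\Big\|\sum_{p_i\in R}M\mu_i\Phi(p_i)-\mathbb E_\nu\Phi\Big\|^2\le\sum_i\nu(p_i)M\mu_ie^\lambda\le\alpha e^\lambda.$$

Some outcome therefore satisfies, for all $q\in\mathbb B^d$,

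$$|MZ_R(q)/U'-L_\nu(\lambda q)|\le\sqrt\alpha\,e^\lambda=\theta e^{-\lambda}\le\theta L_\nu(\lambda q).$$

We remove this $R$, with $A_j=U'/M$. Setting $q=0$ shows that $\mu(R)\ge(1-\theta)/M\ge\alpha/M$.

Each step multiplies $U'$ by at most $1-\alpha/M$. The number of steps is thus at most $\lceil(M/\alpha)\ln(e^{2\lambda}/\theta)\rceil\le Me^{6\lambda}\theta^{-3}$. □

**Theorem 3.** *Fix $\gamma\ge1/4$ and $\eta>0$, and let $\epsilon$ be sufficiently small in terms of them. For every $d$ there is an $O(d\log(1/\epsilon))$-bit scheme whose bounds take $O(d)$ arithmetic operations and $O(1)$ exponentials, with the following property. Every type II dataset in $\mathbb B^d$ has a partition into at most*

$$\exp\Big((1+\eta)\frac{\gamma^2}{e\epsilon}\Big)$$

*nodes that certifies every $q\in\mathbb B^d$. The implied constants depend only on $\gamma$ and $\eta$.*

*Proof.* Put $\epsilon_0=(1-\delta)\epsilon$ and $\theta=\delta\epsilon/20$, and define $D$ by $(1+6\delta)\lambda^2D/2=\epsilon_0$. Let $\mathcal N$ consist of the measures that satisfy the two-sided estimate of Lemma 7 for some $z_1,\dots,z_r$. Lemma 8 applies with

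$$\ln M=\Big(\frac1{2e}+4\delta\Big)\frac1D=(1+O(\delta))\frac{\gamma^2}{e\epsilon}.$$

This gives the stated number of parts when $\delta$, and then $\epsilon$, are small enough.

For each part $R_j$ with $j\ge1$, we store $\ln A_j$ to accuracy $\theta/4$, which takes $O(\log(1/\epsilon))$ bits. We also store its $r$ centroids, with coordinates rounded to multiples of $\theta/(4\lambda\sqrt d)$. Each centroid becomes an integer vector of norm $O(\lambda\sqrt d/\theta)$. By the concavity of the logarithm, a variable-length code for its coordinates takes $O(d\log(1/\epsilon))$ bits.

The stored numbers define a sum $\widetilde G$ of $r$ exponentials that lies between $(1-\theta)A_jG$ and $(1+\theta)A_jG$. With $\kappa=(1+\theta)/(1-\theta)$, we use

$$LB(q)=\kappa^{-1}e^{-\gamma\|q\|^2}\widetilde G(q),\qquad UB(q)=\kappa(1+\epsilon_0)e^{-\gamma\|q\|^2}\widetilde G(q).$$

These bounds are valid, and their ratio is at most $1+\epsilon_0+10\theta\le2$. In particular,

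$$\widehat{lb}\ge\tfrac12(1-\theta)Ue^{-\lambda}e^{-\gamma\|q\|^2}.$$

For $R_0$, we store a power of two $\widetilde U\in[U,2U]$ and use the bounds $0$ and $\theta\widetilde Ue^{-\lambda}e^{-\gamma\|q\|^2}$. The latter is at most $5\theta\,\widehat{lb}$. Altogether, $\widehat{ub}\le(1+\epsilon_0+15\theta)\widehat{lb}<(1+\epsilon)\widehat{lb}$. □

The same partition answers every $\tau$KAQ whose value differs from $\tau$ by a factor of at least $1+\epsilon$.

**Corollary 1.** *Fix $\gamma\ge1/4$ and $\eta\in(0,1)$. There are $c,C>0$ such that the following holds whenever*

$$\epsilon\le1/C,\qquad d\ge C/\epsilon,\qquad Cd\ln(1/\epsilon)\le s\le d/(C\epsilon).$$

*Let $N^*$ be the least $N$ such that, under some $s$-bit scheme, every type II dataset in $\mathbb B^d$ has an index of at most $e^{cd}$ nodes in which every $q\in\mathbb B^d$ has a certifying cover of size at most $N$. Then*

$$(1-\eta)\frac{\gamma^2}{e\epsilon}\le\ln N^*\le(1+\eta)\frac{\gamma^2}{e\epsilon}.$$

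*Proof.* Apply Theorem 2 with $\eta/2$. For small $\epsilon$, the remaining $\eta/2$ absorbs the factors $e^{-\epsilon/3}$ and $c/\ln^3n$. The upper bound is Theorem 3, whose index has at most $e^{cd}$ nodes once $C$ is large. □

## 6 Discussion of the Assumptions

We keep $\gamma$ fixed and $\epsilon$ small.

***Size of the summaries.*** The limit on $s$ in Theorem 2 is optimal up to a factor $O(\log(1/\epsilon))$. To see this, apply Lemma 5 with $S=c'\epsilon^{2/3}I$ for a small constant $c'$. The Taylor estimate in (12), used in both directions, shows that $e^{-\lambda q\cdot\bar p_\nu}L_\nu(\lambda q)$ is within $\epsilon/50$ of $1+\lambda^2q^\top\Sigma_\nu q/2$. Dropping the eigenvalues below $\epsilon/(25\lambda^2)$ costs another $\epsilon/50$ and leaves $O(1/\epsilon)$ eigenvectors to store. Lemma 8 and the rounding in Theorem 3 then give $\exp(O(\epsilon^{-2/3}))$ nodes with $O(d\epsilon^{-1}\log(1/\epsilon))$ bits each.

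***Size of the index.*** The limit $e^{cd}$ is optimal up to the same factor in the exponent. The function $\ln\mathcal F_P$ is $4\gamma$-Lipschitz on $\mathbb B^d$. For each point $z$ of an $(\epsilon/(100\gamma))$-net, create a node with $R=P$ that stores $z$ and a rounded value of $\mathcal F_P(z)$. These $\exp(O(d\log(1/\epsilon)))$ nodes give every query a certifying cover of size one.

***Validity for each node.*** Theorem 2 is a lower bound for the framework of Definitions 1 and 2, and not for all data structures. A coreset of $O(1/\epsilon^2)$ points [15] avoids it, because its guarantee concerns only the total and lets errors cancel. Requiring a valid bound for every part thus changes the worst-case dependence on $1/\epsilon$ from polynomial to exponential.

***Constants and preprocessing.*** Our constants are large, and we do not bound the offline cost of the partition in Theorem 3. The results are asymptotic and are consistent with the speedups measured in [5] on data of moderate dimension.

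## 7 Conclusion

We have determined the worst-case exponent of the bounding framework behind KARL for the Gaussian kernel with positive weights in the unit ball. For fixed $\gamma$, small $\epsilon$, high dimension, and the summary and index sizes of Corollary 1, it is $\gamma^2/(e\epsilon)$ to leading order. Better $O(d)$-time bounds can remove the exponential dependence of KARL on the dimension. No choice of small summaries can remove the exponential dependence on $1/\epsilon$.

Two questions remain open here: the exact exponent when $d$ is much smaller than $\gamma^2/\epsilon$, and the corresponding results for the polynomial and sigmoid kernels.

## References

[1] A. Aggarwal and J. Alman. Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation. arXiv:2205.06249, 2022.

[2] T. Austin. The structure of low-complexity Gibbs measures on product spaces. *Ann. Probab.*, 2019.

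[3] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

[4] T. N. Chan, R. Cheng, and M. L. Yiu. QUAD: Quadratic-bound-based kernel density visualization. In *SIGMOD*, 2020.

[5] T. N. Chan, L. H. U, R. Cheng, M. L. Yiu, and S. Mittal. Efficient algorithms for kernel aggregation queries. *IEEE Trans. Knowl. Data Eng.*, 2022.

[6] T. N. Chan, M. L. Yiu, and L. H. U. KARL: Fast kernel aggregation queries. In *ICDE*, 2019.

[7] M. Charikar and P. Siminelakis. Hashing-based-estimators for kernel density in high dimensions. In *FOCS*, 2017.

[8] J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, and B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.

[9] R. R. Curtin, D. Lee, W. B. March, and P. Ram. Plug-and-play dual-tree algorithm runtime analysis. *J. Mach. Learn. Res.*, 2015.

[10] I. Dumer, M. S. Pinsker, and V. V. Prelov. On coverings of ellipsoids in Euclidean spaces. *IEEE Trans. Inf. Theory*, 2004.

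[11] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. arXiv:1811.11530, 2018.

[12] E. Gan and P. Bailis. Scalable kernel density classification via threshold-based pruning. In *SIGMOD*, 2017.

[13] M. Goswami, R. Pagh, F. Silvestri, and J. Sivertsen. Distance sensitive Bloom filters without false negatives. In *SODA*, 2017.

[14] A. G. Gray and A. W. Moore. Nonparametric density estimation: Toward computational tractability. In *SDM*, 2003.

[15] D. Lopez-Paz, K. Muandet, B. Schölkopf, and I. Tolstikhin. Towards a learning theory of cause-effect inference. In *ICML*, 2015.

[16] E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[17] V. Pestov. Lower bounds on performance of metric tree indexing schemes for exact similarity search in high dimensions. *Algorithmica*, 2013.

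[18] J. M. Phillips and W. M. Tai. Near-optimal coresets of kernel density estimates. arXiv:1802.01751, 2018.

## 8 Appendix

### 8.1 Proof of Lemma 6

*Proof.* Put $D'=D/(1+2\delta)$. Let $E_0$ be spanned by the eigenvectors of $A$ with eigenvalue at most $D'$. For $j\ge1$, let $E_j$ be spanned by those with eigenvalue in $(D'(1+\delta)^{j-1},D'(1+\delta)^j]$. Below, $j$ ranges over the indices $j\ge1$ with $E_j\ne\{0\}$. There are $J=O(\delta^{-1}\ln(1/D))$ of them, and each dimension $m_j=\dim E_j$ is at most $1/D'$.

Set $\theta_j=(1+\delta)^{-(j-1)/2}$. Summing over the eigenvalues $a$ of $A$ and using $\ln x\le x/e$, we get

$$\sum_jm_j\ln\frac1{\theta_j}\le\sum_{a>D'}\frac12\ln\frac a{D'}\le\frac1{2eD'}.\tag{13}$$

Choose independent uniform unit vectors $u_j\in E_j$, and write $p^{(j)}=\Pi_{E_j}p$. For a fixed $p$, we claim that

$$\Pr\big[dist(p^{(j)},\mathbb Ru_j)\le\theta_j\|p^{(j)}\|\big]\ge\theta_j^{m_j-1}/m_j\ge D'\theta_j^{m_j}.$$

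This is clear if $m_j=1$ or $p^{(j)}=0$. Otherwise, the event consists of two spherical caps, each of which projects onto a ball of radius $\theta_j$ in dimension $m_j-1$. Let $\omega_i$ be the volume of $\mathbb B^i$. The caps have total area at least $2\omega_{m_j-1}\theta_j^{m_j-1}$, while the sphere has area $m_j\omega_{m_j}\le2m_j\omega_{m_j-1}$. This proves the claim.

By averaging and (13), for some choice of the $u_j$ all these events hold on a set of $\mu$-measure at least $(D')^Je^{-1/(2eD')}$. Round each $u_j\cdot p$ to the nearest multiple $t_j$ of $D'$. There are at most $(3/D')^J$ outcomes. For small $D$, one of them occurs on a subset of measure at least

$$\big((D')^2/3\big)^Je^{-1/(2eD')}\ge\exp\Big(-\frac{1+3\delta}{2eD}\Big).$$

Let $z=\sum_jt_ju_j$. On this subset, $\|p^{(j)}-t_ju_j\|^2\le\theta_j^2\|p^{(j)}\|^2+(D')^2$. The largest eigenvalue $a_j$ of $A$ on $E_j$ satisfies $a_j\theta_j^2\le(1+\delta)D'$, and $\sum_ja_j\le1$. The space $E_0$ contributes at most $D'\|\Pi_{E_0}p\|^2$. Therefore, once $D'\le\delta$,

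$$(p-z)^\top A(p-z)\le(1+\delta)D'\|p\|^2+(D')^2\le D.\qquad\square$$
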